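# Nearly Shortest Lookup Tables for Approximate Multiparametric Linear Programming in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a rational linear program whose right-hand side depends affinely on $p$ parameters ranging over a simplex. An approximate solution is a lookup table of simplices covering the parameter set, each carrying an affine solution that is feasible and within $\epsilon>0$ of optimal. Filippi's algorithm builds such a table in time polynomial in its own output, with no guarantee relative to the length $N^*$ of the shortest table. For every fixed $p$, we give a deterministic algorithm that returns $O(N^*\log 2N^*)$ possibly overlapping simplices, for the same tolerance, in time polynomial in the input size and $N^*$. The hidden constant depends only on $p$. Overlaps are necessary: for each fixed $p\ge6$, there are instances with $N^*=O(s^2)$ on which every table without overlaps has $\Omega(s^{\lfloor p/2\rfloor})$ simplices. If $p$ is part of the input, no algorithm is polynomial in the input size and $N^*$, unless P = NP.

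**Key Words.** Multiparametric programming, linear programming, approximation algorithms, geometric covering, complexity analysis.

## 1. Introduction

Multiparametric programming replaces the repeated solution of an optimization problem by a table computed in advance. Each entry consists of a region of parameters and a formula for a solution on that region. In applications such as model predictive control, the table must fit in a small memory, and some suboptimality is accepted in order to shorten it. It is then natural to ask how close one can get to the shortest table for a given tolerance.

For linear programs with $p$ parameters in the right-hand side, Filippi (Ref. 1) proposed to split a simplex recursively and to interpolate optimizers at the vertices. The main complexity result of that paper (Theorem 5.1 and Corollary 5.1) states that $N_1$ simplices are produced by solving $O(N_1+p)$ linear programs. It does not compare $N_1$ with the number of simplices that the instance needs. The method was extended to convex programs in Ref. 2 and to mixed-integer convex programs in Ref. 3; Jones and Morari (Ref. 4) gave an alternative based on double description. Recently, Nemesch, Ruzika, Thielen, and Wittmann (Ref. 5) obtained minimum or nearly minimum sets of fixed solutions for some classes of problems with one parameter and relative error. They leave the case of several parameters open.

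Related questions have been studied in geometry. Arya, Arya, da Fonseca, and Mount (Ref. 6) determined the worst-case number of faces needed to approximate a convex body. For an individual body, Vernicos and Walsh (Ref. 7) related the least number of flags to volumes in Hilbert geometry, with estimates that lose powers of $\log(1/\epsilon)$. The number of vertices, or of facets, of an approximating polytope can be minimized within a logarithmic factor (Refs. 8–10); see Ref. 11 for Pareto sets. For $p\le2$, this also controls the number of simplices. For $p\ge3$ it does not, since a triangulation with $V$ vertices may have on the order of $V^{\lceil p/2\rceil}$ simplices.

In this paper, the benchmark is the least number $N^*=N^*(\epsilon)$ of simplices in any table with tolerance $\epsilon$, with arbitrary vertices and with overlaps allowed. Our main result, Theorem 4.2, concerns fixed $p$, rational data, and $\epsilon>0$. It gives a table of at most

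$$C_p\,N^*\log(2N^*)$$

simplices, in time polynomial in the input size and $N^*$. The table covers the whole parameter simplex, and neither feasibility nor the tolerance is relaxed. The constant $C_p$ does not depend on $\epsilon$, on the size of the linear program, or on its coefficients. The value function, which may have exponentially many pieces, need not be listed.

We obtain this result by refining a basic algorithm. The basic algorithm uses polytopes with at most $p(p+1)$ facets and may leave an exponentially small fraction of the parameter set uncovered. In exchange, its constant is only $O(p\log^2 2p)$.

The basic algorithm follows the reweighting scheme of Elbassioni (Ref. 12), which builds on Refs. 9–10 and covers all but a small measure of an infinite set. To use this scheme, one must search a nonconvex and implicitly given family of regions. We reduce this search to polynomially many linear programs, using a facet selection argument that goes back to Ref. 8. To remove the uncovered part, we show that an explicit small reduction of the tolerance increases $N^*$ by a factor of at most $(p+1)!$.

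Our simplices may overlap, and the degree of our polynomial grows with $p$. Neither happens in Ref. 1, but Section 5 shows that both are needed for our guarantees. For $p\ge6$, any method that subdivides the parameter set into simplices can exceed $N^*$ by a polynomial factor. A much smaller gap between triangle covers and partitions of polygons is shown in Ref. 13. For variable $p$, a running time polynomial in the input size and $N^*$ would imply P = NP.

## 2. Multiparametric Linear Programming

We study the problem

$$(\mathrm{LP}_\theta)\qquad \phi(\theta)=\max_x\{c^Tx:\ Ax\le b+F\theta\},\qquad \theta\in\Theta,$$

where $A$ is $m\times n$ and $\Theta\subset\mathbb R^p$ is a full-dimensional simplex on which $\phi$ is finite. All data are rational. The *input size* is the binary length of $A,b,c,F$, the vertices of $\Theta$, and the tolerance $\epsilon$. Logarithms are to base 2. We write $C$ for absolute constants and $C_p$ for constants depending only on $p$; their values may vary.

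In Sections 2–4, we assume after an affine change of parameters that

$$\Theta=\{\theta\ge0:\ \theta_1+\dots+\theta_p\le1\}.$$

By duality, $\phi(\theta)$ is the minimum of $\lambda^T(b+F\theta)$ over the vertices of $\{\lambda\ge0:A^T\lambda=c\}$. These vertices have polynomial binary length (Ref. 14). Hence $\phi$ is concave and piecewise affine, and we can compute in polynomial time an integer $L\ge\max\{1,\epsilon\}$ such that

$$|\phi(\theta)-\phi(\theta')|\le L\|\theta-\theta'\|_\infty\qquad\text{for all }\theta,\theta'\in\Theta. \tag{1}$$

A full-dimensional polytope $P\subseteq\Theta$ is *$\epsilon$-admissible* if some affine map $\hat x$ satisfies

$$A\hat x(\theta)\le b+F\theta,\qquad \phi(\theta)-c^T\hat x(\theta)\le\epsilon\qquad\text{for all }\theta\in P. \tag{2}$$

Every full-dimensional polytope contained in $P$ is then $\epsilon$-admissible too.

An *$\epsilon$-table* is a finite list of $\epsilon$-admissible simplices with union $\Theta$, together with their maps. To evaluate it at $\theta$, one uses any entry containing $\theta$. The least length of an $\epsilon$-table is denoted by $N^*(\epsilon)$. The output of Ref. 1 is an $\epsilon$-table, so $N^*(\epsilon)\le N_1$.

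Admissibility can be tested by one linear program.

**Proposition 2.1.** A full-dimensional polytope $P\subseteq\Theta$ is $\epsilon$-admissible if and only if there are an affine map $\hat x$ and a vector $\lambda\ge0$ with $A^T\lambda=c$ such that, at every vertex $v$ of $P$,

$$A\hat x(v)\le b+Fv,\qquad \lambda^T(b+Fv)-c^T\hat x(v)\le\epsilon. \tag{3}$$

**Proof.** Inequalities (3) extend from the vertices to $P$, and weak duality gives (2). Conversely, let $\hat x$ satisfy (2). Its largest error on $P$ equals

$$\max_{x,\mu}\Big\{c^Tx-\sum_v\mu_vc^T\hat x(v):\ Ax\le\sum_v\mu_v(b+Fv),\ \sum_v\mu_v=1,\ \mu\ge0\Big\}.$$

The dual program minimizes $\max_v[\lambda^T(b+Fv)-c^T\hat x(v)]$ subject to $A^T\lambda=c$, $\lambda\ge0$. Any of its optimizers satisfies (3). □

For a polytope $P\subseteq\Theta$, define

$$\gamma(P)=\sup\Big\{\phi\Big(\sum_i\mu_i\theta^i\Big)-\sum_i\mu_i\phi(\theta^i)\Big\},$$

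where the supremum is over all finite convex combinations of points $\theta^i\in P$. This quantity is monotone under inclusion.

**Proposition 2.2.**

(i) If $P$ is $\epsilon$-admissible, then $\gamma(P)\le\epsilon$.

(ii) If $S\subseteq\Theta$ is a full-dimensional simplex with $\gamma(S)\le\epsilon$, then the affine interpolation of optimizers at its vertices satisfies (2) on $S$.

(iii) If every point of $P'\subseteq\Theta$ is within $\ell_\infty$-distance $r$ of $P$, then $\gamma(P')\le\gamma(P)+2Lr$.

**Proof.** For (i), the affine function $\ell=c^T\hat x$ satisfies $\ell\le\phi\le\ell+\epsilon$ on $P$. For (ii), the interpolation is feasible by convexity, and its error at any point is one of the differences defining $\gamma(S)$. For (iii), move each $\theta^i\in P'$ by at most $r$ into $P$. By (1), each of the two terms in the difference changes by at most $Lr$. □

Triangulating the regions where $\phi$ is affine and applying (ii), we see that $N^*(\epsilon)$ is finite for all $\epsilon\ge0$.

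## 3. Algorithm

The algorithm keeps a weight function on $\Theta$ and repeatedly looks for an admissible region of large weight. We first show that a finite family of candidates suffices.

For a finite set $T\subset\mathbb R^p$, consider the halfspaces whose bounding hyperplanes are spanned by points of $T$. Let $\mathcal C(T)$ be the family of full-dimensional polytopes in $\Theta$ that are intersections of at most $p(p+1)$ such halfspaces.

**Proposition 3.1.** Let $S\subseteq\Theta$ be a simplex such that $\operatorname{conv}(T\cap S)$ is full-dimensional. Then some $R\in\mathcal C(T)$ satisfies

$$\operatorname{conv}(T\cap S)\subseteq R\subseteq S.$$

**Proof.** Let $P=\operatorname{conv}(T\cap S)$, and let $a^T\theta\le a_0$ be a facet inequality of $S$. Take a vertex of $P$ maximizing $a^T\theta$. The vector $a$ is a nonnegative combination of the outer normals of the facets of $P$ through this vertex. By Carathéodory's theorem, $p$ normals suffice, and the corresponding facet inequalities imply $a^T\theta\le a_0$. Collect these inequalities for all $p+1$ facets of $S$. They define $R$. □

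Next we choose $T$. Let $\mathcal D$ be a subdivision of $\Theta$ into simplices, and let $w:\Theta\to(0,1]$ be constant on the interior of each. Write $w(P)=\int_Pw$. Given positive integers $N$ and $D$, put

$$\kappa=p\,(p+1)!,\qquad q=4\kappa N,\qquad \beta=4^{-D}/q.$$

Let $T_0$ consist of the points of the simplices of $\mathcal D$ whose barycentric coordinates are multiples of $1/q$. Replace each point of $T_0$ by the $2^p$ vertices of a cube of the grid $\beta\mathbb Z^p$ containing it. The resulting set $T$ is the *test set*. The replacement keeps binary lengths from compounding between iterations.

**Proposition 3.2.** If $w(\Theta)\ge4^{-D}\operatorname{vol}\Theta$, then every full-dimensional simplex $S\subseteq\Theta$ satisfies

$$w(\operatorname{conv}(T\cap S))\ge w(S)-\frac{w(\Theta)}{2N}.$$

**Proof.** For an intersection $H$ of $p+1$ halfspaces, let $H_t=\{y:y+[-t,t]^p\subseteq H\}$. This is again an intersection of $p+1$ halfspaces. The set $H\setminus H_t$ lies in $p+1$ slabs of the form $a_0-t\|a\|_1<a^Ty\le a_0$. Such a slab has length at most $pt$ along a coordinate direction maximizing $|a_i|$. Hence

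$$\operatorname{vol}\big((H\setminus H_t)\cap[0,1]^p\big)\le p(p+1)t. \tag{4}$$

Since $w\le1$ and $\operatorname{vol}\Theta=1/p!$, it follows that

$$w(S\setminus S_\beta)\le\kappa\beta\operatorname{vol}\Theta\le\frac{w(\Theta)}{4N}. \tag{5}$$

Moreover, $\operatorname{conv}(T_0\cap S_\beta)\subseteq\operatorname{conv}(T\cap S)$ by construction.

Fix $\Delta\in\mathcal D$, with barycentric coordinates $\mu_0,\dots,\mu_p$. In the coordinates $y_i=\mu_i+\dots+\mu_p$, it becomes $\{1\ge y_1\ge\dots\ge y_p\ge0\}$. For $y\in\Delta$ and $t\in[0,1)$, the point with coordinates $\lfloor qy_i+t\rfloor/q$ belongs to $T_0$ and is within distance $1/q$ of $y$. Its average over $t$ is $y$.

Thus $y\in\operatorname{conv}(T_0\cap S_\beta)$ whenever the cube of radius $1/q$ about $y$, in these coordinates, lies in $S_\beta$. By (4), the other points of $\Delta\cap S_\beta$ form a fraction at most $\kappa/q=1/(4N)$ of $\Delta$. Summing over $\Delta$, their weight is at most $w(\Theta)/(4N)$. Together with (5), this proves the claim. □

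The regions found will cover most points many times. We discard the surplus by the deterministic net theorem (Ref. 15; see also Ref. 12, Theorem 4). It concerns an explicitly listed family of subsets of $\{1,\dots,M\}$ of VC dimension at most $v$, and a number $\rho\in[2,M]$. It states that a set of at most $Cv\rho\log(v\rho)$ elements meets every member of size at least $M/\rho$, and that such a set can be computed in polynomial time for fixed $v$.

**Proposition 3.3.** Let $R_1,\dots,R_M\subset\mathbb R^p$ be full-dimensional rational polytopes with at most $p(p+1)$ facets each, and let $2\le\rho\le M$. For fixed $p$, one can select in polynomial time at most $Cp\log^2(2p)\,\rho\log\rho$ of them covering every point that lies in $R_j$ for at least $M/\rho$ indices $j$.

**Proof.** Consider the sets $\{j:\theta\in R_j\}$, for $\theta\in\mathbb R^p$. They can be listed by enumerating the faces of the arrangement of the facet hyperplanes. An arrangement of $H$ hyperplanes has at most $\sum_{i=0}^p2^i\binom Hi\le(2H+1)^p$ faces. If $v$ indices are shattered, then

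$$2^v\le(2p(p+1)v+1)^p,$$

so $v\le Cp\log 2p$. Now apply the net theorem. □

We can now state the basic algorithm.

**Algorithm 3.1.**

*Input.* An instance, a tolerance $\epsilon\ge0$, and a positive integer $D$.

*Output.* A list of $\epsilon$-admissible polytopes, with their maps, covering all but a fraction $2^{-D}$ of the volume of $\Theta$.

*Step 1.* Set $N=1$ and $M=0$.

*Step 2.* Let $d(\theta)$ be the number of indices $j\le M$ with $\theta\in R_j$, and let $w=2^{-d}$. If $w(\Theta)<4^{-D}\operatorname{vol}\Theta$, go to Step 5.

*Step 3.* Cut $\Theta$ by the facet hyperplanes of $R_1,\dots,R_M$. Triangulate each cell without new vertices to obtain $\mathcal D$, and build the test set $T$.

*Step 4.* Using (3), search $\mathcal C(T)$ for an $\epsilon$-admissible $R$ with $w(R)\ge w(\Theta)/(2N)$. If there is one, increase $M$ by one and set $R_M=R$. Otherwise, double $N$. Go to Step 2.

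*Step 5.* Apply Proposition 3.3 with $\rho=M/D$. Return the selected polytopes and their maps.

To cover the rest of $\Theta$, we will enlarge the returned polytopes slightly. This increases the error, so the basic algorithm must be run with a tolerance below $\epsilon$. As $N^*$ is a step function, we need to control its jump there.

**Proposition 3.4.** Let $0<\epsilon\le L$ and $\sigma=\epsilon^2/(16L)$. Then

$$N^*(\epsilon-\sigma)\le(p+1)!\,N^*(\epsilon).$$

**Proof.** Let $S$ be an $\epsilon$-admissible simplex, let $\ell$ interpolate $\phi$ at its vertices, and put $g=\phi-\ell$. Then $0\le g\le\epsilon$ on $S$, and $\ell$ varies by at most $L$ on $S$.

For every nonempty face $G$ of $S$, choose a maximizer $z_G$ of $g$ on $G$. A face $G$ of positive dimension is the union of the sets $\operatorname{conv}(\{z_G\}\cup G')$ over its facets $G'$. By induction, $S$ is the union of the $(p+1)!$ sets

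$$\operatorname{conv}\{z_{G_0},\dots,z_{G_p}\},\qquad G_0\subset\dots\subset G_p=S,\quad\dim G_i=i.$$

The full-dimensional ones already cover $S$, because their union is closed and has full measure. It suffices to show that interpolating optimizers on each of them gives error at most $\epsilon-\sigma$.

Fix such a simplex and put $g_i=g(z_{G_i})$, so that $0=g_0\le\dots\le g_p$. At $\theta=\sum_i\mu_iz_{G_i}$, the interpolation error is

$$E=g(\theta)-\sum_i\mu_ig_i.$$

Let $j$ be the last index with $g_j\le\epsilon/2$, and let $\tau=\sum_{i>j}\mu_i$. If $\tau\ge\epsilon/(8L)$, then

$$E\le\epsilon-\tau\epsilon/2\le\epsilon-\sigma.$$

Otherwise, write $\theta=(1-\tau)\theta'+\tau\theta''$ with $\theta'\in G_j$ and $\theta''\in S$. Each of $\phi$ and $\ell$ changes by at most $L\tau$ between $\theta'$ and $\theta$. Therefore

$$E\le g(\theta)\le g_j+2L\tau\le3\epsilon/4\le\epsilon-\sigma.\qquad\square$$

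**Algorithm 3.2.**

*Input.* An instance and a tolerance $\epsilon>0$.

*Output.* An $\epsilon$-table.

*Step 1.* Compute $L$, $\sigma=\epsilon^2/(16L)$, and $r=\sigma/(2L)$. Let $D$ be the least positive integer with $2^{-D}<r^p$.

*Step 2.* Run Algorithm 3.1 with tolerance $\epsilon-\sigma$ and this $D$.

*Step 3.* For each returned polytope $R$, triangulate $R^+=(R+[-r,r]^p)\cap\Theta$ without new vertices.

*Step 4.* Solve $(\mathrm{LP}_\theta)$ at all vertices. Return the simplices with the affine interpolations of these optimizers.

## 4. Complexity Analysis

Running times are counted in bit operations, with a polynomial LP solver. For fixed $p$, convex hulls, hyperplane arrangements, triangulations, and volumes of rational polytopes can all be computed exactly in polynomial time.

**Theorem 4.1.** Let $\epsilon\ge0$ and $N^*=N^*(\epsilon)$. Algorithm 3.1 returns at most

$$Cp\log^2(2p)\,N^*\log(2N^*)$$

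$\epsilon$-admissible polytopes, each with at most $p(p+1)$ facets. They cover $\Theta$ except for a set of volume at most $2^{-D}\operatorname{vol}\Theta$. For fixed $p$, the running time is polynomial in the input size, $D$, and $N^*$.

**Proof.** Suppose that $N\ge N^*$ in Step 4. Some simplex $S$ of a shortest table has $w(S)\ge w(\Theta)/N$. By Proposition 3.2, $\operatorname{conv}(T\cap S)$ has weight at least $w(\Theta)/(2N)$; in particular, it is full-dimensional. Proposition 3.1 gives a candidate $R\subseteq S$ of at least this weight. It is admissible because $S$ is, so the search succeeds. Consequently, $N<2N^*$ throughout.

Appending a polytope halves the weight on it, and thus multiplies $w(\Theta)$ by at most

$$1-\frac1{4N}\le\exp\Big(-\frac1{8N^*}\Big).$$

Before the last polytope is appended, $w(\Theta)\ge4^{-D}\operatorname{vol}\Theta$. Hence

$$M\le1+8(\ln4)N^*D\le13N^*D,$$

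and the algorithm terminates. Also $w\ge2^{-M}$, so the stopping rule forces $M>2D$. Thus $2\le\rho\le13N^*$, and Proposition 3.3 gives the bound on the output.

Every point with $d(\theta)\ge D$ is covered by the output. All other points have $w(\theta)>2^{-D}$, so their volume is at most $2^Dw(\Theta)<2^{-D}\operatorname{vol}\Theta$.

It remains to bound the time. There are $O(N^*D)$ iterations. For fixed $p$, the sizes of $\mathcal D$, $T$, and $\mathcal C(T)$ are polynomial in $M$ and $N$. All test points lie in a bounded part of $\beta\mathbb Z^p$. So every candidate hyperplane has binary length at most $C_p(D+\log 2N^*)$, regardless of the iteration. Each weight $w(R)$ is a sum of weighted volumes of the polytopes $R\cap\Delta$, $\Delta\in\mathcal D$, and each admissibility test is a linear program of polynomial size. Step 5 takes polynomial time by Proposition 3.3. □

We now come to the main result.

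**Theorem 4.2.** Fix $p$. For every rational instance and every rational $\epsilon>0$, Algorithm 3.2 returns an $\epsilon$-table with at most

$$C_p\,N^*(\epsilon)\log\big(2N^*(\epsilon)\big)$$

possibly overlapping simplices. Its running time is polynomial in the input size and $N^*(\epsilon)$.

**Proof.** Let $\theta\in\Theta$. The simplex $(1-r)\theta+r\Theta$ lies in $\Theta$ and has volume $r^p\operatorname{vol}\Theta>2^{-D}\operatorname{vol}\Theta$. By Theorem 4.1, it meets a polytope $R$ returned in Step 2. All its points are within distance $r$ of $\theta$, so $\theta\in R^+$. Hence the output covers $\Theta$.

By Proposition 2.2(i) and (iii),

$$\gamma(R^+)\le\epsilon-\sigma+2Lr=\epsilon.$$

By Proposition 2.2(ii), every returned map satisfies (2) on its simplex.

Each $R$ has at most $p(p+1)$ facets. So the number of vertices of $R^+$, and the number of simplices in its triangulation, are bounded in terms of $p$. Theorem 4.1 and Proposition 3.4 now give the stated length. They also give the running time, since $D$ and the binary lengths of $\sigma$ and $r$ are polynomial in the input size. □

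A uniform triangulation shows that $N^*(\epsilon)\le C_p(L/\epsilon)^p$. Thus the ratio in Theorem 4.2 never exceeds $C_p\log(2L/\epsilon)$, and it stays bounded whenever $N^*$ does.

The running time can also be compared with solutions whose regions have any shape, including exact solutions.

**Corollary 4.1.** Fix $p$ and let $\epsilon>0$. Suppose that there are $K$ affine maps such that, at every $\theta\in\Theta$, one of them is feasible and within $\epsilon$ of optimal. Then Algorithm 3.2 runs in time polynomial in the input size and $K$.

**Proof.** Consider the $mK$ constraint slacks of these maps and the pairwise differences of their objective values. Cut $\Theta$ by the zero sets of those that are not constant. On each open cell, the set of feasible maps is fixed, and one of them is best throughout the cell. Hence the closure of the cell is $\epsilon$-admissible. Triangulating the cells shows that $N^*(\epsilon)$ is polynomial in $m$ and $K$. □

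## 5. Lower Bounds

We first show that the length bound of Theorem 4.2 cannot be reached by subdividing $\Theta$ into simplices, whatever the splitting rule and the computing time. This remains true if the subdivision is allowed a somewhat larger tolerance.

**Theorem 5.1.** Fix $p\ge6$. For every positive integer $s$, there is an instance with $p$ parameters and input size polynomial in $s$ such that:

(i) $N^*(1.1)\le C_ps^2$;

(ii) every $1.8$-table whose simplices have disjoint interiors has at least $s^{\lfloor p/2\rfloor}/C_p$ entries.

We describe the instance and prove three lemmas before proving the theorem.

Let $k=\lfloor p/2\rfloor$, and write $[k]=\{1,\dots,k\}$. Group the parameters into *blocks* $(y_i,z_i)$, $i\in[k]$, with one parameter left over if $p$ is odd. For $i\in[k]$ and $j\in[s]$, put

$$a_{ij}=2ks\,t^2+t,\qquad t=(i-1)s+j.$$

This is a standard Sidon-type sequence: for fixed $i\ne i'$, each of the numbers $a_{ij}\pm a_{i'j'}$ determines $(j,j')$. Indeed, its residue modulo $2ks$ determines $t\pm t'$, after which $t^2\pm t'^2$ is known.

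The *exponents* of block $i$ are the distinct even integers

$$e(i,j,h)=10k\,a_{ij}+2h,\qquad j\in[s],\ h\in[k-1].$$

We call $h$ the *label* of the exponent. Let $Q>1$ be an integer, to be fixed below. A *grid point* has $(y_i,z_i)=(Q^e,Q^{-e})$ in each block $i$, where $e$ is an exponent of that block. Its leftover coordinate, if any, is 1.

We define *lower boxes* $\{\theta\ge0:\theta\le u\}$ and *upper boxes* $\{\theta:\theta\ge v\}$. A coordinate that is not mentioned has $u_\nu=\infty$ or $v_\nu=0$. There are two families.

(a) List the exponents of block $i$ as $e_1<\dots<e_t$, and set $e_0=-\infty$, $e_{t+1}=\infty$. For $l=0,\dots,t$, take the lower box and the upper box

$$\{y_i\le Q^{e_{l+1}-1},\ z_i\le Q^{-e_l-1}\},\qquad\{y_i\ge Q^{e_l+1},\ z_i\ge Q^{-e_{l+1}+1}\}.$$

(b) Take any exponents $e,e'$ of distinct blocks $i,i'$ with the same label $h$. If $h=1$, take the lower box

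$$\{y_i\le Q^{e+1},\ z_i\le Q^{-e+1},\ y_{i'}\le Q^{e'+1},\ z_{i'}\le Q^{-e'+1}\}.$$

If $h\ge2$, take the upper box

$$\{y_i\ge Q^{e-1},\ z_i\ge Q^{-e-1},\ y_{i'}\ge Q^{e'-1},\ z_{i'}\ge Q^{-e'-1}\}.$$

There are at most $C_ps^2$ boxes, and their number does not depend on $Q$. Let $\mathcal U$ and $\mathcal V$ be the sets of their vectors $u$ and $v$, and fix $Q=10(p+|\mathcal V|)$. Define

$$f(\theta)=\min\Big\{1,\ \frac1Q\min_{u\in\mathcal U}\sum_\nu\frac{\theta_\nu}{u_\nu}\Big\},\qquad g(\theta)=\min\Big\{1,\ \sum_{v\in\mathcal V}\ \min_{\nu:\,v_\nu>0}\frac{\theta_\nu}{v_\nu}\Big\}.$$

Then $\phi=f+g$ is the value function of a problem $(\mathrm{LP}_\theta)$: introduce one variable for each minimum, bounded above by its arguments. Let $\Theta=\{\theta\ge0:\sum_\nu\theta_\nu\le U\}$, where $U$ is the least integer for which all grid points are interior. The exponents are at most $C_ps^3$, so the input size is polynomial in $s$.

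**Lemma 5.1.** The boxes cover $\Theta$, and $\phi$ varies by at most $1.1$ on each. At a grid point whose only repeated label is 1, we have $\phi\le0.1$. At a grid point whose only repeated label is 2, we have $\phi=2$.

**Proof.** Suppose that $\theta\ge0$ lies in no box of family (a). For a block $i$, take the least $l$ with $y_i\le Q^{e_{l+1}-1}$. Since $\theta$ is outside the $l$th lower box, $l\ge1$ and $z_i>Q^{-e_l-1}$. By minimality, $y_i>Q^{e_l-1}$. Consecutive exponents differ by at least 2, so being outside the $l$th and $(l-1)$th upper boxes gives

$$Q^{e_l-1}<y_i<Q^{e_l+1},\qquad Q^{-e_l-1}<z_i<Q^{-e_l+1}.$$

This assigns an exponent to each of the $k$ blocks. Two of them have the same label, so $\theta$ lies in a box of family (b).

On a lower box, $f\le p/Q\le0.1$, so $0\le\phi\le1.1$. On an upper box, $g=1$, so $1\le\phi\le2$.

No grid point lies in a box of family (a). Hence a grid point lies in a lower box exactly when label 1 is repeated, and in an upper box exactly when another label is repeated. Its coordinates are even powers of $Q$, while the finite nonzero box limits are odd powers. So any violated limit is violated by a factor of at least $Q$.

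If only label 1 is repeated, this gives $g\le|\mathcal V|/Q$ and $f\le p/Q$, so $\phi\le0.1$. If only label 2 is repeated, it gives $f=g=1$. □

For $J=(j_1,\dots,j_k)\in[s]^k$, let the *cluster* $G_J$ consist of the grid points with exponents $e(i,j_i,h_i)$. We identify it with the set $[k-1]^k$ of label vectors. A function on $G_J$ *depends on block $i$* if changing $h_i$ alone can change its value. For a subset of $G_J$, dependence refers to its indicator function.

The next proof uses the signed measure known from lower bounds for the pigeonhole principle in proof complexity (cf. Ref. 16).

**Lemma 5.2.** Suppose that $[k-1]^k$ is partitioned into sets, none of which depends on all $k$ blocks. Then some set contains both a vector whose only repeated label is 1 and a vector whose only repeated label is 2.

**Proof.** For $I\subsetneq[k]$, let $\pi_I$ be the uniform distribution on the vectors with distinct entries on $I$ and entries 1 outside $I$. Put

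$$\pi=\sum_{I\subsetneq[k]}(-1)^{k-1-|I|}\pi_I.$$

Let $Z$ be a set that does not depend on block $i$. Then $\pi_I(Z)=\pi_{I\cup\{i\}}(Z)$ whenever $i\notin I$ and $|I|\le k-2$. These terms cancel, leaving $\pi(Z)=\pi_{[k]\setminus\{i\}}(Z)$.

In particular, the whole space has measure 1, so some part $Z$ has $\pi(Z)>0$. Take a block $i$ on which $Z$ does not depend. Then $Z$ contains a vector whose other entries form a permutation of $[k-1]$. Setting $h_i=1$ and $h_i=2$ gives the two vectors. □

**Lemma 5.3.** For every affine function $\alpha$, there is a set $B(\alpha)\subseteq[k]\times[s]$ of size at most $C_p$ with the following property. If $\operatorname{sign}\alpha\in\{-1,0,1\}$ depends on block $i$ on $G_J$, then $(i,j_i)\in B(\alpha)$.

**Proof.** Substitute 1 for the leftover coordinate. We use induction on the number of blocks occurring in $\alpha$. If none occurs, take $B(\alpha)=\emptyset$.

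The function $\alpha$ is a sum of at most $2k+1$ nonzero terms, including the constant. Let $\theta^J$ be the point with exponents $10k\,a_{ij_i}$. Call two terms *close at $J$* if the ratio of their absolute values at $\theta^J$ lies in $[Q^{-4k-1},Q^{4k+1}]$.

Between $\theta^J$ and any point of $G_J$, each term changes by a factor between $Q^{-2k}$ and $Q^{2k}$. If no two terms are close, the largest in absolute value therefore exceeds every other by a factor $Q>2k$ throughout $G_J$. In that case, the sign of $\alpha$ is constant on $G_J$.

For two fixed terms, the base-$Q$ logarithm of their ratio at $\theta^J$ is a constant plus $10k$ times an integer of the form

$$\pm a_{ij_i},\qquad\pm2a_{ij_i},\qquad\text{or}\qquad\pm a_{ij_i}\pm a_{i'j_{i'}}\quad(i\ne i').$$

Since $8k+2<10k$, closeness permits at most one value of this integer. That value determines the indices involved. Hence there is a set $X\subseteq[k]\times[s]$ of size at most $(2k+1)^2$, involving only blocks that occur in $\alpha$, such that every $J$ with two close terms has $(i',j_{i'})\in X$ for some $i'$.

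For $(i',j')\in X$ and $h\in[k-1]$, let $\alpha_{i'j'h}$ be obtained by fixing block $i'$ at the exponent $e(i',j',h)$. Define

$$B(\alpha)=X\cup\bigcup_{(i',j')\in X}\ \bigcup_{h\in[k-1]}B(\alpha_{i'j'h}).$$

The recursion has depth at most $k$, so $|B(\alpha)|\le C_p$.

Suppose that the sign depends on block $i$ on $G_J$, and choose $(i',j_{i'})\in X$. If $i=i'$, we are done. Otherwise, the two points showing the dependence have a common label $h$ in block $i'$. They show the same dependence for $\alpha_{i'j_{i'}h}$, and the induction hypothesis applies. □

**Proof of Theorem 5.1.** Each full-dimensional intersection of a box with $\Theta$ can be triangulated with at most $C_p$ simplices. These cover $\Theta$ and have $\gamma\le1.1$ by Lemma 5.1. Proposition 2.2(ii) gives (i).

Consider a $1.8$-table of $K$ simplices with disjoint interiors. On each simplex, $\ell=c^T\hat x$ is at least $0.2$ where $\phi=2$, and at most $0.1$ where $\phi\le0.1$. Cut the simplex along $\ell=0.15$ if $\ell$ takes values on both sides. We obtain at most $2K$ polytopes with disjoint interiors and at most $p+2$ facets each. None contains both a point with $\phi=2$ and a point with $\phi\le0.1$.

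Fix a direction $\xi$ parallel to no facet. Assign each grid point $\theta$ to the unique polytope containing $\theta+t\xi$ for all small $t>0$. This polytope contains $\theta$. The assignment partitions each cluster, and by Lemmas 5.1 and 5.2, some part of each cluster depends on all $k$ blocks.

Whether a grid point is assigned to a given polytope is determined by the signs of its at most $p+2$ facet functions $\alpha$. If its part of $G_J$ depends on all blocks, then all $k$ pairs $(i,j_i)$ belong to the union of the corresponding sets $B(\alpha)$. By Lemma 5.3, this holds for at most $C_p$ vectors $J$. There are $s^k$ clusters, so $2KC_p\ge s^k$. □

On these instances, with $\epsilon=1.1$, Algorithm 3.2 returns $O(s^2\log 2s)$ simplices, whereas the algorithms of Ref. 1 need $\Omega(s^{\lfloor p/2\rfloor})$.

An exponent linear in $p$ is the largest possible. Indeed, the concave envelope of the values of $\phi$ at the vertices of a shortest table is within $\epsilon$ of $\phi$. Triangulating its regions of linearity gives a table without overlaps. It has at most $C_p(N^*)^{\lceil p/2\rceil}$ simplices, by the upper bound theorem for triangulations (Ref. 17).

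We now turn to the assumption that $p$ is fixed.

**Theorem 5.2.** Unless P = NP, no deterministic algorithm computes an $\epsilon$-table for every instance in time bounded by one polynomial, independent of $p$, in the input size and $N^*(\epsilon)$. This holds already for $\epsilon=1.1$.

**Proof.** Take a 3-SAT formula with three distinct variables in each clause, and let $d$ be the total number of its variables and clauses. Introduce a parameter $\theta_\omega$ for each literal $\omega$, and further parameters $y_i,z_i$ for $i\in[d]$. Let $p\le4d$ be the number of parameters. Let $\Theta$ consist of the nonnegative vectors with coordinate sum at most $30p$.

For a clause $E$, write $\Sigma_E=\sum_{\omega\in E}\theta_\omega$. Define

$$f=\min\Big\{1,\min_E\frac{\Sigma_E}{30}\Big\},\qquad g=\sum_{\omega}\min\{\theta_\omega,\theta_{\neg\omega}\},\qquad\psi=\min\Big\{1,\min_i(y_i+z_i)\Big\},$$

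where the sum in $g$ is over the positive literals. As before,

$$\phi=\min\{f,\psi\}+\min\{1,g+\psi\}$$

is the value function of a linear program of polynomial size.

Suppose that the formula is unsatisfiable. At any point of $\Theta$, either two opposite literals both have parameter at least 1, or the literals with parameter at least 1 extend to a truth assignment. In the second case, a clause $E$ falsified by that assignment has $\Sigma_E\le3$. So $\Theta$ is covered by sets of two kinds.

- The set $\Theta\cap\{\theta_\omega\ge1,\ \theta_{\neg\omega}\ge1\}$ is a simplex on which $1\le\phi\le2$.
- On $\Theta\cap\{\Sigma_E\le3\}$, we have $0\le\phi\le1.1$. Dividing all coordinates by $30p-\Sigma_E$ maps this set projectively onto a product of simplices of dimensions 3 and $p-3$. Hence it has a triangulation with $\binom p3$ simplices (Ref. 17).

Thus $N^*(1.1)\le d\binom p3$.

Suppose instead that the formula is satisfiable. Fix a satisfying assignment, and set $\theta_\omega=30$ for true literals and $\theta_\omega=0$ for false ones. Choose each $(y_i,z_i)$ to be $(1,0)$ or $(0,1)$. This gives $2^d$ points of $\Theta$ with $\phi=2$.

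Write one of these points as a convex combination of the vertices of a $1.1$-admissible simplex containing it. By Proposition 2.2(i), some vertex $v$ with positive coefficient has $\phi(v)>0$. Every coordinate that vanishes at the point vanishes at $v$. Hence $g(v)=0$, and so $\psi(v)>0$. Therefore $v$ has exactly the same nonzero coordinates among the $y_i,z_i$ as the point. Different points give different vertices, so every $1.1$-table has at least $2^d/(p+1)$ entries.

An algorithm as in the statement would stop within a fixed polynomial number of steps in $d$ on every unsatisfiable formula. For large $d$, it could not write its output within that time on any satisfiable formula. Running it for that many steps would decide 3-SAT. □

## 6. Conclusions

For a fixed number of parameters and a positive tolerance, an approximate solution of a rational multiparametric linear program can be computed with both its length and its running time controlled by the shortest simplicial table. The entries have the same form as in Ref. 1. Allowing them to overlap does not affect feasibility or accuracy, and for $p\ge6$ it can shorten the table by a polynomial factor.

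Our results concern complexity, and we have not implemented the algorithms. The exhaustive search in Step 4 of Algorithm 3.1 gives a polynomial of high degree, so a practical method would need a faster search. We also leave open whether the factor $\log 2N^*$ can be removed, and whether the nearly linear dependence on $p$ in Theorem 4.1 can be kept when all of $\Theta$ is covered by simplices.
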